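\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\bsp}{\beta_{\mathrm{sp}}}
\newcommand{\lsp}{\lambda_{\mathrm{sp}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
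\newcommand{\pfin}[1]{\noindent\emph{See Appendix~\ref{#1} for the proof.}\medskip}

\title{A Bai--Yin Law for Alternating Power Iteration\\ in Spiked Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which noise laws alternating power iteration tolerates in the asymmetric rank-one
spiked tensor model of fixed order $d\ge3$. Consider a delocalized spike of large constant strength,
a noisy independent warm start, and i.i.d.\ noise entries distributed as $\xi$. The iteration keeps
its correlation with the spike at all times if and only if
$y^{2d/(d-1)}\PP(|\xi|>y)\to0$. In that case its whole trajectory can be coupled to the Gaussian
one with vanishing error. Three moments therefore suffice at order three, and the exponent decreases
to two as $d$ grows. By contrast, the best rank-one approximation, which the iteration is designed
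to compute, is uninformative at every tail index below $2d$.

With a bounded number of Onsager-corrected initial sweeps, the same equivalence holds at every
signal strength above the threshold of Seddik, Guillaud and Couillet. The iterates converge, at an
explicit geometric rate, to a strict local maximum with the predicted singular value and alignments.
For heavier tails of index $\alpha$, the required signal strength has order
$N^{d/\alpha-(d-1)/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alternating power iteration is the standard method for approximating a tensor by one of rank one
\cite{DDV}, and the spiked model of Montanari and Richard \cite{MR} is its usual statistical
benchmark. For Gaussian noise, Seddik, Guillaud and Couillet \cite{SGC} computed the limiting
singular value and alignments of an informative stationary point above a constant signal threshold,
assuming that a suitably nondegenerate such point exists. Xiang and Zhang studied this branch under
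a finite fourth moment \cite{XZ0}. In \cite{XZ}, which is our starting point, they proved local
convergence of the iteration under the same moment assumption, at signal strength
$\beta\gg N^{(d-2)/4}$. The fourth moment comes from the Bai--Yin theorem for matrices \cite{BY}.
We ask what replaces it for tensors, and whether the answer holds down to the constant threshold.

Fix $d\ge3$, unit vectors $x^{(i)}\in\R^{n_i}$, and $N=\sum_in_i$. The observation is
\[
T=\beta\,x^{(1)}\otimes\cdots\otimes x^{(d)}+Z,\qquad Z=N^{-1/2}W .
\]
A tuple $V=(v^{(1)},\dots,v^{(d)})$ is viewed as a vector in Euclidean space $\R^N$, and
$X=(x^{(i)})_i$. Contracting $T$ with all blocks of $V$, all but one, or all but two gives the
scalar $T(V)$, the vector $T(V^{(-i)})$, and the matrix $T(V^{(-i,-j)})$. Thus
$\nabla T(V)=(T(V^{(-i)}))_i$. The norm $\|T\|_\op$ is the maximum of $T$ over unit tuples, that
is, tuples of unit vectors. As in \cite{XZ}, one sweep of the algorithm is
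\[
\cA(U)=\left(\frac{T(U^{(-1)})}{\|T(U^{(-1)})\|},\dots,
\frac{T(U^{(-d)})}{\|T(U^{(-d)})\|}\right),\qquad\text{with }0/0=0 .
\]

\paragraph{Standing assumptions and regimes.}
We let $N\to\infty$ through the integers, with $n_i/N\to c_i>0$. The entries of $W$ are independent
copies of a fixed variable $\xi$ with $\EE\xi=0$ and $\EE\xi^2=1$. A sequence of vectors
$Y\in\R^N$ is \emph{flat} if $N^{-1}\sum_a|\sqrt N y_a|^p$ is bounded for each $p$. We assume that
$X$ is flat, as is almost surely the case for uniformly random directions. The strength $\beta$ is
fixed except in Theorem~\ref{thm:heavy} and the discussion of same-sample initializers. The central
condition is
\begin{equation}\label{T}
\lim_{y\to\infty}y^{\alpha_d}\,\PP(|\xi|>y)=0,\qquad \alpha_d:=\frac{2d}{d-1}.\tag{T}
\end{equation}
It follows from $\EE|\xi|^{\alpha_d}<\infty$. We write ``w.h.p.'' for ``with probability tending to
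one''. Constants $C,c>0$ never depend on $N$.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Noise & Signal scale & Output\\
\midrule
Proposition~\ref{prop:finite} & \eqref{T} & any fixed $\beta$ & finite-time Gaussian coupling\\
Theorems~\ref{thm:conv}, \ref{thm:warm} & \eqref{T} & any $\beta>\bsp$ & exact limit and rate\\
Theorem~\ref{thm:loss} & \eqref{T} fails & any fixed $\beta$ & loss of the signal\\
Theorem~\ref{thm:heavy} & index $\alpha<\alpha_d$ & $N^{d/\alpha-(d-1)/2}$ & matching thresholds\\
\bottomrule
\end{tabular}
\end{center}

Under \eqref{T}, $\|Z\|_\op$ can be almost as large as $N^{(d-2)/2}$. It then dwarfs a constant
signal, and perturbation theory on a Euclidean ball of constant radius is unavailable. Near the
threshold $\bsp$ there is a second difficulty: the contraction factor approaches one, so the norm of
the Jacobian must be computed exactly at a point that depends on the noise.

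\paragraph{Summary of results.}
We construct a random coordinate box on which the heavy part of the noise is negligible, and show
that the iterates never reach its boundary. A Lindeberg principle for min--max problems then
transfers the trajectory and the Jacobian norm from Gaussian noise. For the converse, we restrict
the iteration to a line of starting points, where it is a polynomial. A single large entry makes the
leading coefficient of this polynomial too large for the signal to survive.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Informal main theorem.} Let $\beta>\bsp$, and take a warm start from which the iteration
reaches the informative branch under Gaussian noise. Under general noise, the iteration stays
correlated with the spike w.h.p.\ if and only if \eqref{T} holds. It then follows the Gaussian
trajectory uniformly in time and converges to a strict local maximum with the limits predicted in
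\cite{SGC}. Its asymptotic rate is the singular value at $\bsp$ divided by the singular value at
$\beta$.
\end{minipage}}
\end{center}

At constant signal the warm start is side information, as in \cite{MR}. We do not claim that it can
be computed from $T$.

\paragraph{Related work.}
Power iteration with Gaussian noise is analyzed in \cite{MR,HHYC,WZ}. For heavy tails, the closest
results are \cite{XZ} and the work of Auddy and Yuan \cite{AY}. Both treat the unmodified iteration
at signal strength at least of order $N^{(d-2)/4}$ and with at least four moments. Auddy and Yuan
doubt that it works with fewer moments, and turn to robust initialization and sample splitting.
Those convergence results allow arbitrary spikes, whereas we need flatness; see
Section~\ref{sec:scale}.

For $d=2$, condition \eqref{T} has the form of the Lee--Yin criterion for edge universality
\cite{LY}. For tensors, Sawhney and Sellke \cite{SS} showed that universality of the spherical free
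energy is governed by $2d$ moments. Recent results on tensor norms and on heavy-tailed contractions
include \cite{LP,BI}. Universality of a bounded number of matrix iterations with light tails is
proved in \cite{BLM,CL}. The Gaussian part of our argument follows the Kac--Rice approach of
\cite{BMMN,RBBC,HS2} and uses the state evolution theorem of \cite{EMS,HS1}.

Several other tools are borrowed. Deleting a noise slice while keeping the signal is the device of
\cite{XZ}, and leave-one-out trajectories are used to prove incoherence in \cite{MWCC}. Our norm
estimates adapt \cite{FO,BL}. The smoothed Lindeberg method and the stability of its Gibbs weights
come from \cite{Ch,CCK}, and nets built by random rounding come from \cite{Li}.

\paragraph{Organization of the paper and proofs.}
Section~\ref{sec:theory} states the results for general $d$. Section~\ref{sec:three} makes them
explicit for $d=3$. Section~\ref{sec:scale} explains the exponent and treats heavier tails, and
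Section~\ref{sec:warm} supplies the warm starts. The proofs for Sections~\ref{sec:theory},
\ref{sec:scale} and~\ref{sec:warm} are in Appendices~\ref{app:A}, \ref{app:B} and~\ref{app:C}.

\section{Fixed-order \texorpdfstring{$d$}{d}-mode theory}\label{sec:theory}

\subsection{Runs and the informative branch}

\begin{definition}[Run]
Fix $\gamma\in(0,1)$, an integer $k\ge0$, and constants $\kappa_{t,i}>0$, $\omega_{t,i}\in\R$ with
$\kappa_{t,i}=1$ and $\omega_{t,i}=0$ for $t\ge k$. Let $h^{(i)}\sim N(0,I/n_i)$ be independent of
each other and of $W$. Put $V_{-1}=0$ and
\begin{equation}\label{eq:run}
v_0^{(i)}=\gamma x^{(i)}+\sqrt{1-\gamma^2}\,h^{(i)},\qquad
v_{t+1}^{(i)}=\kappa_{t,i}\bigl(T(V_t^{(-i)})-\omega_{t,i}v_{t-1}^{(i)}\bigr).
\end{equation}
Let $U_t$ be the blockwise normalization of $V_t$, so that $U_{t+1}=\cA(U_t)$ for $t\ge k$. The run
is \emph{plain} if $k=0$. A superscript $G$ denotes the same run with Gaussian noise.
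\end{definition}

For a unit tuple $U$, put $\Pi_i=I-u^{(i)}u^{(i)\top}$. Let $\Phi_T(U)$ be the symmetric matrix with
zero diagonal blocks and off-diagonal blocks $\Pi_iT(U^{(-i,-j)})\Pi_j$. The Riemannian Hessian of
$T$ on the product of spheres is $\Phi_T(U)-T(U)I$. At a fixed point of $\cA$, the Jacobian is
$D\cA(U)=\Phi_T(U)/T(U)$.

We parametrize the formulas of \cite{SGC} by $s>0$:
\[
r_i=\frac{\sqrt{s^2+4c_i}+s}2,\quad g_i=r_i-s,\quad m_i=\sqrt{\frac s{r_i}},\quad
\lambda(s)=s+\sum_ig_i,\quad \mathsf b(s)=\frac{s}{\prod_im_i}.
\]
Each $m_i$ increases in $s$ and each $g_i$ decreases. Direct computation gives
\begin{equation}\label{eq:id}
r_ig_i=c_i,\qquad 1-m_i^2=\frac{g_i}{r_i},\qquad
\lambda'(s)=\frac{s\,\mathsf b'(s)}{\mathsf b(s)}=1-\sum_i\frac{g_i}{r_i+g_i}.
\end{equation}
The last expression increases from $1-d/2<0$ to $1$. Hence $\lambda(\cdot)$ and $\mathsf b$ have the
same unique minimizer $s_0$. Put $\lsp=\lambda(s_0)$ and $\bsp=\mathsf b(s_0)$; the latter is the
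threshold $\beta_s$ of \cite{SGC}. For $\beta>\bsp$, the equation $\mathsf b(s)=\beta$ has two roots
$s_-<s_0<s_+$. From now on, $\lambda,m_i,r_i,g_i$ without an argument are evaluated at $s_+$.

\begin{definition}[Admissibility]\label{def:adm}
Let $\beta>\bsp$. A unit tuple $U$ is \emph{$\eps$-accurate} for $T$ if
\[
\|\nabla T(U)-\lambda U\|\le\eps,\qquad \max_i|\ip{u^{(i)}}{x^{(i)}}-m_i|\le\eps,\qquad
\bigl|\|\Phi_T(U)\|-\lsp\bigr|\le\eps .
\]
A run is \emph{admissible} if it has the following two properties under Gaussian noise. For each
fixed $t$, $\min_i\ip{v_t^{(i)}}{x^{(i)}}$ is w.h.p.\ at least a positive constant. For each
$\eps>0$ and each sufficiently large fixed $t$, $U_t$ is w.h.p.\ $\eps$-accurate.
\end{definition}

Theorem~\ref{thm:warm} provides admissible runs for every $\beta>\bsp$.

\subsection{Noise control on a random box}

\begin{proposition}[Light and heavy parts]\label{prop:box}
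Assume \eqref{T}. On an extension of the probability space, $Z=N^{-1/2}A+H$, where $A$ has i.i.d.\
centered unit-variance entries bounded by $2N^{1/50}$. There are also random radii
$0<b_a\le N^{1/900}$, $a\in[N]$, and a fixed $q$, for which the box
$\cQ=\{V:|v_a|\le b_a/\sqrt N\text{ for all }a\}$ has the following properties.
\begin{enumerate}
\item[(a)] $\|A\|_\op\le C\sqrt N$ w.h.p.
\item[(b)] $\sup_{V\in\cQ}\max_{i\ne j}\|H(V^{(-i,-j)})\|\to0$ in probability.
\item[(c)] $\sum_a\bigl((1+\sqrt N|y_a|)/b_a\bigr)^q\to0$ in probability for every deterministic
flat $Y$.
\end{enumerate}
\end{proposition}
\pfin{app:box}

\subsection{Finite-iteration universality and convergence}

\begin{proposition}[Finitely many sweeps]\label{prop:finite}
Assume \eqref{T}, and fix $\beta\ge0$, a run, and a time $\ell$.
\begin{enumerate}
\item[(a)] W.h.p.\ $\max_{t\le\ell}\|V_t\|\le C$. There is a coupling under which
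$\max_{t\le\ell}\|V_t-V_t^G\|\to0$ in probability.
\item[(b)] If the block norms of $V_\ell^G$ are w.h.p.\ at least a positive constant, then
\[
\EE f(\|\Phi_T(U_\ell)\|)-\EE f(\|\Phi_{T^G}(U^G_\ell)\|)\to0\qquad\text{for every }f\in C_b^3(\R).
\]
\end{enumerate}
\end{proposition}
\pfin{app:finite}

\begin{theorem}[Fixed point and exact rate]\label{thm:conv}
Assume \eqref{T} and $\beta>\bsp$. Every admissible run converges w.h.p.\ to a strict local maximum
$U_\star$ of $T$ on the product of spheres. In probability,
\[
T(U_\star)\to\lambda,\qquad \ip{u_\star^{(i)}}{x^{(i)}}\to m_i,\qquad
\|D\cA(U_\star)\|\to\rho:=\frac{\lsp}{\lambda}<1 .
\]
For each $\rho'\in(\rho,1)$ there is $C$ such that w.h.p.\ $\|U_t-U_\star\|\le C\rho'^{\,t}$ for all
$t\ge0$.
\end{theorem}
\pfin{app:conv}

Since $D\cA(U_\star)$ is symmetric, $\rho$ is also the limit of its spectral radius.

\subsection{Loss of the signal and the tail criterion}

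The next two statements need only finite variance. The first says that a large contraction is nearly
orthogonal to the spike.

\begin{proposition}[Large contractions are uninformative]\label{prop:quant}
For every $\eps>0$ there is $K_\eps$ such that w.h.p., for all $V$ and $i$,
\[
|\ip{T(V^{(-i)})}{x^{(i)}}|\le K_\eps\prod_{j\ne i}\|v^{(j)}\|+\eps\|T(V^{(-i)})\| .
\]
\end{proposition}
\pfin{app:quant}

\begin{theorem}[One large entry destroys the correlation]\label{thm:loss}
Fix $\beta\ge0$, a run, and $\eps,\delta>0$. Put $t_N=\lceil\log_{d-1}\log N\rceil$. There is $K$
such that
\[
\PP\Bigl(\min_{t\le t_N}\min_i|\ip{u_t^{(i)}}{x^{(i)}}|<\eps\Bigr)
\ge(1-\delta)\,\PP\Bigl(\max_e|W_e|>KN^{(d-1)/2}\Bigr)-o(1).
\]
\end{theorem}
\pfin{app:loss}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\beta>\bsp$ and take an admissible run. The following are equivalent.
\begin{enumerate}
\item[(i)] The noise satisfies \eqref{T}.
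\item[(ii)] There is a coupling under which $\sup_{t\ge0}\|U_t-U_t^G\|\to0$ in probability.
\item[(iii)] For some $\eps>0$, w.h.p.\ $\inf_{t\ge0}\min_i|\ip{u_t^{(i)}}{x^{(i)}}|\ge\eps$.
\end{enumerate}
If instead $y^{\alpha_d}\PP(|\xi|>y)\to\infty$, the probability of the event in (iii) tends to zero
for every $\eps>0$.
\end{theorem}
\pfin{app:main}

\begin{remark}[The algorithm is more robust than its objective]\label{rem:mle}
Suppose that $y^{2d}\PP(|\xi|>y)\to\infty$. Then $\|T\|_\op\ge\max_e|T_e|\to\infty$ in probability.
A global maximizer $U$ satisfies $T(U^{(-i)})=\|T\|_\op u^{(i)}$, so Proposition~\ref{prop:quant}
gives $\ip{u^{(i)}}{x^{(i)}}\to0$. Between tail indices $\alpha_d$ and $2d$, the best rank-one
approximation is therefore uninformative, while the iteration behaves as for Gaussian noise.
\end{remark}

\section{Order-three specialization and worked example}\label{sec:three}

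Take $d=3$ and $c_i=1/3$. Then $\alpha_d=3$, $\bsp=2/\sqrt3$, $\lsp=2\sqrt{2/3}$, and
\[
m(s_\pm)^2=\frac12\left(1\pm\sqrt{1-\frac4{3\beta^2}}\right),\qquad
\lambda=\beta m(s_+)+\frac{2}{3\beta m(s_+)} .
\]
At $\beta=2$, Theorem~\ref{thm:warm} gives an admissible run whenever $\gamma>m(s_-)\approx0.303$.
The limiting alignment is about $0.953$, the singular value about $2.256$, and the rate about $0.724$.

Let $\xi$ be a standardized Student variable with $\nu$ degrees of freedom. These values hold for
all $\nu>3$, although the global maximizer is uninformative for $\nu<6$. At $\nu=3$ the run loses
the signal with probability bounded away from zero. For $2<\nu<3$ it does so w.h.p.

\section{Worked interpretation and scale accounting}\label{sec:scale}

The following heuristic explains the exponent. Suppose that one noise entry equals
$\theta N^{(d-1)/2}$ and that the $d$ coordinates it touches have size $y/\sqrt N$. In one sweep this
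entry adds $\theta y^{d-1}/\lambda$ to $y$. Starting from $y\asymp1$, the feedback is harmless if
$\theta\ll\lambda$ and explodes doubly exponentially if $\theta\gg\lambda$. Condition \eqref{T} says
that $\theta=o(1)$ for all entries. The global maximizer is free to take $y=\sqrt N$, so it already
reacts to entries of size $\sqrt N$. The two critical exponents satisfy $1/\alpha_d+1/(2d)=1/2$,
and they coincide only for matrices.

Flatness is what allows an exponent below four. If every $x^{(i)}$ is a coordinate vector, the
blocks of $\Phi_Z(X)$ contain i.i.d.\ matrices, whose norms diverge when
$y^4\PP(|\xi|>y)\to\infty$.

For heavier tails, the signal has to exceed the largest $\theta$.

\begin{theorem}[Signal threshold below the critical index]\label{thm:heavy}
Let $2\le\alpha<\alpha_d$ and $\beta_N^*=N^{d/\alpha-(d-1)/2}$. Take the plain run with any
$\gamma\in(0,1)$.
\begin{enumerate}
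\item[(a)] If $\PP(|\xi|>y)\le Cy^{-\alpha}$ and $\beta/\beta_N^*\to\infty$, then
$\sup_{t\ge1}\|U_t-X\|\to0$ in probability. W.h.p.\ the run converges geometrically to a strict
local maximum $U_\star$, and $\|U_\star-X\|=O_\PP(1/\beta)$.
\item[(b)] If $\PP(|\xi|>y)\ge cy^{-\alpha}$ for large $y$ and $\beta/\beta_N^*\to0$, then
$\min_{t\le t_N}\min_i|\ip{u_t^{(i)}}{x^{(i)}}|\to0$ in probability.
\end{enumerate}
\end{theorem}
\pfin{app:B}

By Chebyshev's inequality, the tail bound in (a) always holds with $\alpha=2$. For $d\ge4$, finite
variance is thus enough at the scale $\beta\gg N^{(d-2)/4}$ of \cite{XZ}.

\section{Warm starts and same-sample initialization}\label{sec:warm}

\subsection{Admissible runs}

Starting from $m_{0,i}=\gamma$, define
\begin{gather}
r_{t+1,i}=\Bigl(c_i+\beta^2\prod_{j\ne i}m_{t,j}^2\Bigr)^{1/2},\qquad
m_{t+1,i}=\frac{\beta\prod_{j\ne i}m_{t,j}}{r_{t+1,i}},\label{eq:se1}\\
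q_{1,i}=m_{1,i}m_{0,i},\qquad
q_{t+1,i}=m_{t+1,i}m_{t,i}+\frac{c_i\prod_{j\ne i}q_{t,j}}{r_{t+1,i}r_{t,i}}\quad(t\ge1).
\label{eq:se2}
\end{gather}
The \emph{corrected run of length $k$} performs approximate message passing for $t<k$:
\[
\kappa_{t,i}=\frac1{r_{t+1,i}},\qquad \omega_{0,i}=0,\qquad
\omega_{t,i}=\sum_{j\ne i}\frac{c_j}{r_{t,j}}\prod_{l\ne i,j}q_{t,l}\quad(t\ge1).
\]

\begin{theorem}[Two families of admissible runs]\label{thm:warm}\leavevmode
\begin{enumerate}
\item[(a)] If $\beta>\bsp$ and $\gamma>\max_im_i(s_-)$, the corrected run of any sufficiently large
fixed length is admissible.
\item[(b)] There is $C_0=C_0(d,c_1,\dots,c_d)$ such that the plain run is admissible whenever
$\beta\gamma^{d-1}\ge C_0$.
\end{enumerate}
\end{theorem}
\pfin{app:warm}

\subsection{Same-sample initializers at high signal}

The local theory of \cite{XZ}, for $\beta\gg N^{(d-2)/4}$, uses the noise only through its
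contractions at $X$, a crude bound on the higher-order contractions, and the noise in the first
sweep. All three are controlled under \eqref{T}.

\begin{corollary}\label{cor:same}
Assume \eqref{T} and fix $K$. W.h.p.,
\[
\max_{i\ne j}\|Z(X^{(-i,-j)})\|\le C,\qquad \|Z\|_\op\le CN^{(d-2)/2},\qquad
\sup_U\|\nabla Z(U)\|\le C,
\]
where the supremum is over all unit tuples with $\|U\|_\infty\le K/\sqrt N$.
\end{corollary}
\pfin{app:same}

The warm-start theorem of \cite{XZ} therefore applies under \eqref{T} to every initializer with
constant correlation and entries $O(N^{-1/2})$, however it depends on $T$.

\section{Conclusion}

For tensors, the fourth-moment threshold of matrix theory splits in two. The global maximizer is
governed by the exponent $2d$, and alternating power iteration by $2d/(d-1)$. Under the second
condition the informative branch exists, attracts the iteration, and has its Gaussian limits
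throughout the range $\beta>\bsp$.

Three questions remain open. We do not identify the smallest $\beta$ at which a plain run is
admissible. We do not determine the exponent for partly localized spikes. Finally, our converse shows
that the correlation collapses along the trajectory, but does not exclude informative local maxima
elsewhere in the landscape.

\appendix

\section{Proofs for Section~\ref{sec:theory}: fixed-order theory}\label{app:A}

Each coordinate $a\in[N]$ belongs to one mode, and \emph{slice $a$} is the set of entries $e$ having
$a$ as an index. The start $V_0$ is almost surely flat. In Appendices~\ref{app:orbit}
and~\ref{app:finite} we condition on it.

\subsection{Two norm estimates}

\begin{lemma}\label{lem:light}
If $A$ has independent centered unit-variance entries bounded by $2N^{1/50}$, then
$\|A\|_\op\le C\sqrt N$ w.h.p.
\end{lemma}
\begin{proof}
Split each unit vector into a spread part, with entries at most $N^{-1/3}$ in modulus, and a sparse
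part, with at most $N^{2/3}$ nonzero entries. Expand $A(U)$ into $2^d$ terms. A symmetric convex body
in $\R^n$ has a $\frac12$-net of size $5^n$ in its own norm, and passing to such nets costs a factor
$2^d$.

In a term with at least two spread factors, the variance is at most one and each summand is at most
$2N^{1/50-2/3}$. Bernstein's inequality and a union bound over $5^N$ points bound these terms by
$C\sqrt N$.

Any other term is at most $\|A(Y^{(-i)})\|$ for some $i$, where the contracted vectors are sparse.
For fixed $Y$, this is a convex $1$-Lipschitz function of $A$ with mean at most $\sqrt N$. By
Talagrand's inequality it exceeds $2\sqrt N$ with probability at most $C\exp(-cN^{24/25})$. The
sparse nets have only $\exp(CN^{2/3}\log N)$ points.
\end{proof}

\begin{lemma}\label{lem:mixed}
Let $R$ have independent centered entries with $|R_e|\le M_0$ and $\EE R_e^2\le\sigma^2$. Put
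$\Delta=\sigma N^{(d-1)/2}+M_0$. W.h.p.,
\[
\sup_{\|Y\|_\infty\le1}\max_{i\ne j}\|R(Y^{(-i,-j)})\|\le C\Delta\log^2N .
\]
\end{lemma}
\begin{proof}
By multilinearity we may take the contracted vectors to have entries $\pm1$. First test the matrix
on vectors with entries in $\{0,\pm1\}$ and support sizes $p\le p'$. The entries involved form a
block with total variance at most $pp'\Delta^2/N$. Put
$\tau_1=\Delta\sqrt{pp'}/N\le\tau_2=\Delta\sqrt{p/p'}$. The sum of $\EE|R_e|\one\{|R_e|>\tau_1\}$
over the block is at most $pp'\Delta^2/(N\tau_1)=\Delta\sqrt{pp'}$. We treat three ranges.

For $|R_e|\le\tau_1$, centering costs at most $\Delta\sqrt{pp'}$. Bernstein's inequality and a union
bound over at most $3^N$ choices of vectors bound the centered sum by
$C(\Delta\sqrt{pp'}+N\tau_1)=2C\Delta\sqrt{pp'}$.

For $\tau_1<|R_e|\le\tau_2$, the sum of absolute values depends only on the two supports. By
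Chernoff's bound it is at most $2\Delta\sqrt{pp'}+C\tau_2p'\log N\le C\Delta\sqrt{pp'}\log N$, except
with probability $N^{-4p'}$. There are at most $N^{2p'}$ pairs of supports of these sizes.

For $|R_e|>\tau_2$, Chernoff's bound shows that w.h.p.\ every slice has
$\sum R_e^2\le C\Delta^2\log N$. The block lies in $p$ slices, so these entries contribute at most
$Cp\Delta^2\log N/\tau_2=C\Delta\sqrt{pp'}\log N$.

Now let $w$ be a unit vector with ordered moduli $w_1^*\ge w_2^*\ge\cdots$. Then
$w=\sum_p(w_p^*-w_{p+1}^*)y_p$, where $y_p$ is the signed indicator of its $p$ largest coordinates.
By Cauchy--Schwarz,
$\sum_p(w_p^*-w_{p+1}^*)\sqrt p=\sum_pw_p^*(\sqrt p-\sqrt{p-1})\le C\sqrt{\log N}$. Applying this to
both test vectors finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:box} (Light and heavy parts)}\label{app:box}

Put $\alpha=\alpha_d\in[2,3]$ and
\[
\tau=N^{1/50},\qquad M=N^{(d-1)/2-1/10},\qquad \eta=\frac1{10d^2},\qquad B=N^{\eta/10}.
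\]
By \eqref{T}, there is $\eps_N\to0$ such that
\begin{equation}\label{eq:tail}
N^d\,\PP\bigl(|\xi|>yN^{(d-1)/2}\bigr)\le\eps_Ny^{-\alpha}\qquad(y\ge N^{-1/10}).
\end{equation}
Call an entry \emph{large} if $|W_e|>M$. Let $\cG$ be the $\sigma$-field generated by the positions
and values of the large entries. Some slice contains two of them with probability at most
$N(N^{-7/10})^2\to0$. So w.h.p.\ no two large entries share an index.

Form $W'$ by replacing each large entry with an independent sample of $\xi$ conditioned on
$|\xi|\le M$. Then $W'$ is i.i.d.\ and independent of $\cG$. Integrating \eqref{eq:tail} shows that
its mean $\mu$ satisfies $|\mu|N^{(d-1)/2}\le CN^{-4/5}$. Let $A_e$ be $W'_e\one\{|W'_e|\le\tau\}$,
centered and scaled to unit variance. Put $R=W'-\mu\one-A$, where $\one$ is the all-ones tensor. Since
$\EE\xi^2\one\{|\xi|>\tau\}\le C\tau^{2-\alpha}$, the entries of $R$ are centered, bounded by $3M$,
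and have standard deviation $\sigma\le CN^{-1/(50(d-1))}$. We have
\begin{equation}\label{eq:H}
\sqrt N\,H=\mu\one+R+(W-W').
\end{equation}
Part (a) is Lemma~\ref{lem:light}. Define the $\cG$-measurable quantities
\[
\theta_a=N^{-(d-1)/2}\max\Bigl(M,\max_{e\ni a}|W_e|\Bigr),\qquad b_a=\theta_a^{-\eta}\le B .
\]

For (c), inequality \eqref{eq:tail} gives, uniformly in $a$,
\[
\EE(\theta_a\wedge1)^{11}\le N^{-11/10}+\frac{11\eps_N}N\int_0^1y^{10-\alpha}\,dy=o(1/N).
\]
Take $q=11/\eta$. For flat $Y$, the sum $\sum_a(\theta_a\wedge1)^{11}(1+\sqrt N|y_a|)^q$ has
vanishing mean. This implies $\max_a\theta_a\to0$ in probability, and then (c).

For (b), let $V\in\cQ$ and use \eqref{eq:H}. The mean contributes at most $CN^{-4/5}B^{d-2}$. By
Lemma~\ref{lem:mixed}, $R$ contributes at most $CB^{d-2}(\sigma+N^{-1/10})\log^2N$. Both tend to
zero. The matrix produced by $W-W'$ has at most one nonzero entry in each row and column. All indices
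$a$ of a large entry have the same $\theta_a$, and $|W_e-W'_e|\le2|W_e|$. This last contribution is
therefore at most $2\max_a\theta_a^{1-\eta(d-2)}\to0$. \qed

\medskip
Write $\bar Z=N^{-1/2}A$ and $\bar T=T-H$. By (a) and (b), the matrices $Z(V^{(-i,-j)})$ and
$T(V^{(-i,-j)})$ are w.h.p.\ uniformly bounded on the intersection of $\cQ$ with any ball about zero
of fixed radius. That set is convex, so $\nabla T$ is bounded and $C$-Lipschitz on it.

\subsection{The iterates stay inside the box}\label{app:orbit}

Let $\chi$ be the coordinatewise projection onto $\cQ$, which is $1$-Lipschitz. Fix $\ell\ge k$. The
\emph{projected orbit} $\widetilde V_t$ starts at $\chi V_0$. It uses the update \eqref{eq:run} for
$t<\ell$ and the map $\cA$ for $t\ge\ell$, and applies $\chi$ after each update. Call it
\emph{stable up to time $t_1$} if w.h.p.\ the following hold.
\begin{enumerate}
\item[(S1)] Its length $\sum_{t<t_1}\|\widetilde V_{t+1}-\widetilde V_t\|$ is at most a constant
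$C_1$. For $\ell\le t<t_1$, the denominators in $\cA(\widetilde V_t)$ are at least $c$.
\item[(S2)] Any sequence in $\cQ$ with the same start that obeys the projected recursion until some
time $t'\le t_1$, with errors at most $\delta\le c$, stays within $C\delta$ of $\widetilde V_t$ until
$t'$.
\end{enumerate}
Stability up to time $\ell$ always holds, by the bounds on $\nabla T$ just noted.

Let $T^{[a]}$ be $T$ with the noise in slice $a$ set to zero. Let $Y_t^{[a]}$ be its projected
orbit, with the same $\chi$ and the same start.

\begin{lemma}\label{lem:inside}
If the projected orbit is stable up to time $t_1\le\lceil\log^2N\rceil$, then in probability
\[
\max_a\max_{t\le t_1}\frac{\sqrt N}{b_a}
\Bigl(|\widetilde v_{t,a}|+\|\widetilde V_t-Y_t^{[a]}\|\Bigr)\to0 .
\]
In particular, w.h.p.\ the projection does not act on $\widetilde V_t$ up to time $t_1$.
\end{lemma}
\begin{proof}
Fix $a$ in mode $i$ and write $Y_t=Y_t^{[a]}$. Slice $a$ of $W'$ is independent of the pair
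$(\cG,(Y_t)_t)$. Let $t_a\le t_1$ be the last time at which the length of $(Y_t)$ is at most $C_1+1$.
Let $S_t$ be coordinate $a$ of $(W'-\mu\one)(Y_t^{(-i)})$, and put $S_a^*=\max_{t\le t_a}|S_t|$.

Each summand of $S_t$ is at most $2M(B/\sqrt N)^{d-1}\le N^{-1/20}$. Conditionally on $\cG$ and
$(Y_t)$, Bernstein's inequality gives $\|S_0\|_{L^q}\le C$ and
\[
\|S_{t+1}-S_t\|_{L^q}\le C\bigl(\|Y_{t+1}-Y_t\|+N^{-1/20}\bigr)\qquad(t<t_a).
\]
Summing gives $\|S_a^*\|_{L^q}\le C$, so $\EE[\sum_a(S_a^*/b_a)^q\mid\cG]\le C\sum_ab_a^{-q}$. By
Proposition~\ref{prop:box}(c),
\begin{equation}\label{eq:delta}
\delta_a:=\frac{1+S_a^*}{\sqrt N}+|x_a|+|v_{0,a}|
\quad\text{satisfies}\quad\max_a\frac{\sqrt N\delta_a}{b_a}\to0\ \text{ in probability}.
\end{equation}
The remaining estimates are deterministic on a single event of high probability, and uniform in $a$.

For $t\le t_a$, passing from $W'-\mu\one$ to $W$ changes $S_t$ by at most
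$CN^{-4/5}+2\theta_a^{1-\eta(d-1)}\le C$. Hence block $i$ of $\nabla T(Y_t)-\nabla T^{[a]}(Y_t)$ has
norm at most $C\delta_a$. Block $j\ne i$ equals $y_{t,a}$ times a row of $Z(Y_t^{(-i,-j)})$. Therefore
\begin{equation}\label{eq:defect}
\|\nabla T(Y_t)-\nabla T^{[a]}(Y_t)\|\le C(\delta_a+|y_{t,a}|)\qquad(t\le t_a).
\end{equation}

We prove by induction on $t\le t_1$ that $t\le t_a$, $|y_{t,a}|\le C_2\delta_a$, and
$\|Y_t-\widetilde V_t\|\le C_3\delta_a$. Assume this through time $t$. If $t\ge\ell$, then (S1) and
\eqref{eq:defect} show that the denominators at $Y_t$, for both tensors, are at least $c/2$.
Coordinate $a$ of $Y$ receives no noise. So $|y_{t+1,a}|\le C(|x_a|+|y_{t-1,a}|)$ in the first
$\ell$ steps, and $|y_{t+1,a}|\le C|x_a|$ afterwards. This determines $C_2$ independently of $C_3$.

By \eqref{eq:defect}, $(Y_t)$ obeys the projected recursion of $T$ through time $t+1$ with errors at
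most $C(1+C_2)\delta_a$. Now (S2) gives the distance bound at $t+1$ and determines $C_3$. The length
of $(Y_t)$ up to that time is at most $C_1+2C_3\delta_at_1\le C_1+1$, so $t+1\le t_a$. This completes
the induction. Finally, $|\widetilde v_{t,a}|\le(C_2+C_3)\delta_a$, and \eqref{eq:delta} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite} (Finitely many sweeps)}\label{app:finite}

\begin{lemma}[Lindeberg principle for min--max problems]\label{lem:lind}
Let $\Psi(A)=\min_y\max_z\{f_{yz}+\ip A{\varphi_{yz}}\}$, with deterministic coefficients and index
sets of size at most $e^{CN\log N}$. Suppose that $\|\varphi_{yz}\|_F\le CN^{-1/2}$ and
$\|\varphi_{yz}\|_\infty\le CN^{-1.09}$. If $A$ and $A'$ satisfy the hypotheses of
Lemma~\ref{lem:light}, then $\EE f(\Psi(A))-\EE f(\Psi(A'))\to0$ for every $f\in C_b^3(\R)$.
\end{lemma}
\begin{proof}
Put $\vartheta=N\log^2N$, $L_{yz}=f_{yz}+\ip A{\varphi_{yz}}$, and
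\[
G_y=\frac1\vartheta\log\sum_ze^{\vartheta L_{yz}},\qquad
\Psi_\vartheta=-\frac1\vartheta\log\sum_ye^{-\vartheta G_y},\qquad
\pi_A(y,z)=e^{\vartheta(\Psi_\vartheta-G_y)}e^{\vartheta(L_{yz}-G_y)}.
\]
Then $|\Psi-\Psi_\vartheta|\le C/\log N$, and $\pi_A$ is a probability measure. Differentiate in one
entry $A_e$, and write $\varphi_e$ for that entry of $\varphi_{yz}$. The $j$th derivative of $G_y$ is
$\vartheta^{j-1}$ times the $j$th cumulant of $\varphi_e$ under $\pi_A(\cdot\mid y)$. With moments
taken under $\pi_A$,
\begin{gather*}
\Psi_\vartheta'=\pi_A(G'),\qquad \Psi_\vartheta''=\pi_A(G'')-\vartheta\operatorname{Var}(G'),\\
\Psi_\vartheta'''=\pi_A(G''')-3\vartheta\operatorname{Cov}(G',G'')
+\vartheta^2\operatorname{cum}_3(G').
\end{gather*}
By H\"older's inequality, $F=f\circ\Psi_\vartheta$ satisfies
$|\partial_e^3F|\le C\vartheta^2\pi_A(|\varphi_e|^3)$. Changing one entry by at most $4N^{1/50}$
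changes each $\vartheta L_{yz}$ by $o(1)$, and hence changes $\pi_A$ by a factor at most two.

Let $A^{(p)}$ have independent entries, each following the law of $A_e$ with probability $p$ and that
of $A'_e$ otherwise. The derivative of $\EE F(A^{(p)})$ in $p$ is a sum over $e$. Its $e$th term is
the difference of the expectations with entry $e$ resampled from the two laws. Expand at $A_e=0$. The
first two moments cancel, and the third absolute moments are at most $2N^{1/50}$. Thus
\[
\Bigl|\frac d{dp}\EE F(A^{(p)})\Bigr|
\le C\vartheta^2N^{1/50}\,\EE\,\pi_{A^{(p)}}\Bigl(\sum_e|\varphi_e|^3\Bigr)
\le CN^{-0.07}\log^4N .\qedhere
\]
\end{proof}

We now prove the proposition. By Lemma~\ref{lem:inside}, applied with a fixed horizon at least
$\max(k,\ell)$, the trajectory $\mathbf V=(V_1,\dots,V_\ell)$ w.h.p.\ equals the projected one. It
therefore lies in $\cQ^\ell$ and in the deterministic set
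\[
\mathcal K=\{\mathbf Y=(Y_1,\dots,Y_\ell):\|Y_t\|\le C,\ \|Y_t\|_\infty\le B/\sqrt N\}.
\]
For $\mathbf Y\in\mathcal K$, with $Y_0=V_0$ and $Y_{-1}=0$, define
\[
\Res(\mathbf Y)=\sum_{t<\ell}\sum_i
\bigl\|y_{t+1}^{(i)}-\kappa_{t,i}\bigl(\bar T(Y_t^{(-i)})-\omega_{t,i}y_{t-1}^{(i)}\bigr)\bigr\| .
\]
Proposition~\ref{prop:box}(b) gives $\Res(\mathbf V)=o_\PP(1)$. Part (a) of that proposition and
induction on $t$ give $\|\mathbf Y-\mathbf V\|\le C(\Res(\mathbf Y)+\Res(\mathbf V))$ on $\mathcal K$.
So if an observable $\cO$ is w.h.p.\ $C$-Lipschitz on $\mathcal K$ and $L$ is a large constant, then
\begin{equation}\label{eq:pen}
\Psi(A):=\min_{\mathbf Y\in\mathcal K}\{\cO(\mathbf Y)+L\Res(\mathbf Y)\}
=\cO(\mathbf V)+o_\PP(1).
\end{equation}
Gaussian noise satisfies \eqref{T}. Hence \eqref{eq:pen} also holds for its light part $A'$ and its
trajectory, with the same $\mathcal K$ and $L$.

Write each norm in $\Res$ as a maximum over unit vectors. The resulting expression is affine in $A$.
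Its coefficient tensor has Frobenius norm at most $CN^{-1/2}$ and entries at most
$CN^{-1/2}(B/\sqrt N)^{d-1}$. All variables range over bounded subsets of $\R^{O(N)}$. Replacing these
sets by $N^{-d}$-nets changes the value by $o(1)$, so Lemma~\ref{lem:lind} applies.

For (a), let $\cO$ be any deterministic $1$-Lipschitz function bounded by one, allowed to depend on
$N$. Taking $f$ equal to the identity on $[-1,1]$ gives
$\EE\cO(\mathbf V)-\EE\cO(\mathbf V^G)\to0$. Kantorovich duality for the metric $\|\cdot\|\wedge1$
provides the coupling.

For (b), part (a) shows that the block norms of $V_\ell$ w.h.p.\ exceed some $c>0$. Let $\widehat Y$
have blocks $y_\ell^{(i)}/\max(\|y_\ell^{(i)}\|,c)$. This is a Lipschitz function of $\mathbf Y$,
and w.h.p.\ $\widehat V=U_\ell\in\cQ$ by Lemma~\ref{lem:inside}. Define $\Phi$ at $\widehat Y$ by the
same formula as at unit tuples. For a unit vector $w\in\R^N$, let $\check w$ retain only the
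coordinates of modulus above $N^{-1/10}$. Put
\[
\cO(\mathbf Y)=\sup_{\|w\|=1}\Bigl|\ip w{\Phi_{\bar T}(\widehat Y)w}
-\sum_{i\ne j}\ip{\check w^{(i)}}{\bar Z(\widehat Y^{(-i,-j)})\check w^{(j)}}\Bigr| .
\]
This is w.h.p.\ $C$-Lipschitz by Proposition~\ref{prop:box}(a). It is also a supremum of affine
functions of $A$, indexed by $(w,\check w)$ and a sign. The entries of
$\Pi_iw^{(i)}\otimes\Pi_jw^{(j)}-\check w^{(i)}\otimes\check w^{(j)}$ are at most $CN^{-1/10}$. Since
$d\ge3$, the coefficients of $A$ are at most $CN^{-1/2-1/10}B/\sqrt N\le CN^{-1.09}$, and their
Frobenius norm is at most $CN^{-1/2}$. So Lemma~\ref{lem:lind} applies to \eqref{eq:pen} again.

It remains to show that $\cO(\mathbf V)=\|\Phi_T(U_\ell)\|+o_\PP(1)$. Consider an entry in row $a$ of
$\bar Z(\widehat V^{(-i,-j)})$. By Lemma~\ref{lem:inside}, replacing $V_\ell$ by $Y_\ell^{[a]}$ changes
it by at most $CB/\sqrt N$. After this replacement, it is conditionally a sum of independent bounded
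variables. Hoeffding's inequality shows that w.h.p.\ all these entries are at most $N^{-1/4}$. As
$\|\check w\|_1\le N^{1/10}$, the subtracted sum is at most $N^{1/5-1/4}$. Finally,
$\|\Phi_{\bar T}(U_\ell)-\Phi_T(U_\ell)\|=o_\PP(1)$ by Proposition~\ref{prop:box}(b). \qed

\subsection{Proof of Theorem~\ref{thm:conv} (Fixed point and exact rate)}\label{app:conv}

Fix $\rho'\in(\rho,1)$. Take $\delta>0$ small, and then $\eps>0$ much smaller. For $\ell\ge k$ we have
$T(U_\ell^{(-i)})=v_{\ell+1}^{(i)}/\prod_{j\ne i}\|v_\ell^{(j)}\|$. Proposition~\ref{prop:finite}
therefore transfers all three accuracy conditions from the Gaussian run. So for some fixed
$\ell\ge k$, w.h.p.\ $U_\ell$ is $\eps$-accurate for $T$ and lies in $\cQ$.

Let $\cN=\{V\in\cQ:\|V-U_\ell\|\le\delta\}$, a convex set. By Proposition~\ref{prop:box},
\begin{equation}\label{eq:cont}
\|T(V^{(-i,-j)})-T(U_\ell^{(-i,-j)})\|\le C\delta+o_\PP(1)\qquad\text{uniformly in }V\in\cN,
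\end{equation}
with $C$ independent of $\ell$. Block $(i,j)$ of $D\cA(V)$, for $i\ne j$, is
\[
\frac{(I-u_+u_+^\top)\,T(V^{(-i,-j)})}{\|T(V^{(-i)})\|},\qquad u_+=\cA(V)^{(i)} .
\]
This block annihilates $v^{(j)}$. Accuracy and \eqref{eq:cont} thus give
$\|D\cA(V)-\Phi_T(U_\ell)/\lambda\|\le C\delta+o_\PP(1)$ on $\cN$. For small $\delta$, the map $\cA$ is
$\rho'$-Lipschitz on $\cN$. Also $\|\cA(U_\ell)-U_\ell\|\le C\eps\le(1-\rho')\delta/2$. Hence
$\chi\circ\cA$ is a contraction of $\cN$ whose image lies within $(1+\rho')\delta/2$ of $U_\ell$.

The projected orbit enters this image at time $\ell+1$, because $\cA(V_\ell)=\cA(U_\ell)$. Its first
$\ell+1$ updates are $C$-Lipschitz on fixed neighborhoods of the orbit in $\cQ$. Afterwards, errors
smaller than $(1-\rho')\delta/2$ cannot take a sequence out of $\cN$, and they accumulate
geometrically. So (S1) and (S2) hold for all times.

Apply Lemma~\ref{lem:inside} with $t_1=\lceil\log^2N\rceil$. After time $t_1$ the projected orbit
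moves by at most $C\rho'^{\,t_1}\le1/N$, so it remains strictly inside $\cQ$. The projection therefore
never acts. The true run converges at rate $\rho'$ to a fixed point $U_\star\in\cN$.

By \eqref{eq:cont}, the value, alignments and Jacobian norm at $U_\star$ are w.h.p.\ within $C\delta$
of the stated limits. The limit of the run does not depend on $\delta$, which is arbitrarily small.
This proves convergence in probability. The Hessian $\Phi_T(U_\star)-T(U_\star)I$ is negative definite
w.h.p., since $\lsp<\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:quant} (Large contractions are uninformative)}
\label{app:quant}

Fix $i$, and let $W_a$ be the slices in mode $i$. Given $S\subseteq[d]\setminus\{i\}$ and vectors
$y=(y^{(j)})_{j\in S}$, let $W_a(y)$ be the partial contraction and put
$F_a(y)=N^{-(d-1-|S|)/2}\|W_a(y)\|_F$. We claim that for every $\delta>0$ there is $K$ such that
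w.h.p.
\begin{equation}\label{eq:quant}
\#\{a:F_a(y)>K\}\le\delta N\qquad\text{whenever }\max_j\|y^{(j)}\|\le1 .
\end{equation}

For fixed $y$ with norms at most two, the $F_a(y)$ are independent and $\EE F_a(y)^2\le4^d$. The
bound in \eqref{eq:quant} then fails with probability at most $2^N(4^d/K^2)^{\delta N}$. At most $C^N$
such $y$ have coordinates in $N^{-1/2}\mathbb Z$. For large $K$, the bound thus holds at all these
lattice points. This also settles $S=\varnothing$.

Proceed by induction on $|S|$. Round each coordinate of $y$ independently and without bias to an
adjacent point of $N^{-1/2}\mathbb Z$. The result $y'$ has norms at most two, and each rounding error
has variance at most $1/N$. Expand multilinearly. Cross terms vanish under the expectation $\EE'$ over
the rounding, so
\[
N^{-(d-1-|S|)}\,\EE'\|W_a(y')-W_a(y)\|_F^2\le\sum_{S'\subsetneq S}F_a(y_{S'})^2 .
\]
By induction, the right side is at most a constant $K_1^2$ outside a set of $\delta N/3$ indices.
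Choose a rounding whose normalized squared errors, summed over the remaining indices, are at most
$NK_1^2$. At most $\delta N/3$ of these errors exceed $K_1\sqrt{3/\delta}$. The lattice bound with
$\delta/3$ now gives \eqref{eq:quant}.

Take $S=[d]\setminus\{i\}$. For every unit tuple $U$, the coordinates of $Z(U^{(-i)})$ are at most
$K/\sqrt N$ outside a set $J$ of size at most $\delta N$. Flatness gives
$\|x_J^{(i)}\|\le C\delta^{1/4}$. Therefore
$|\ip{T(U^{(-i)})}{x^{(i)}}|\le\beta+K+C\delta^{1/4}(\|T(U^{(-i)})\|+\beta)$. Choose $\delta$ small
and use homogeneity. \qed

\subsection{Proof of Theorem~\ref{thm:loss} (One large entry destroys the correlation)}
\label{app:loss}

Put $D=d-1$.

\emph{Step 1: keeping the correlation limits growth.} Suppose that
$|\ip{u_t^{(i)}}{x^{(i)}}|\ge\eps$ for all $i$ and $t\le t_N$. Proposition~\ref{prop:quant} with
$\eps/2$, together with \eqref{eq:run}, gives
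\[
\eps\|v_{t+1}^{(i)}\|\le\tfrac\eps2\|v_{t+1}^{(i)}\|+C\bigl(\|V_t\|^D+\|V_{t-1}\|\bigr).
\]
Also $\|V_0\|\le C$ w.h.p. Thus, outside an event of vanishing probability, keeping the correlation
implies
\begin{equation}\label{eq:growth}
\|V_{t_N}\|\le\Lambda^{D^{t_N}}
\end{equation}
for a constant $\Lambda$ that does not depend on $K$.

\emph{Step 2: growth from the largest entry.} Let $e=(a_1,\dots,a_d)$ be the position of the largest
$|W_e|$, with ties broken uniformly. Condition on $e$ and on the multiset of entries. Suppose that
$|W_e|>KN^{(d-1)/2}$ and $\|W\|_F^2\le2\prod_in_i$; the second event holds w.h.p. The other entries
are exchangeable, with conditional second moments at most three. By Markov's inequality, the following
holds with conditional probability at least $1-\delta/2$. For each nonempty $S\subseteq[d]$, the
subtensor of $W$ through $e$ with free modes $S$, with $W_e$ removed, has squared Frobenius norm at
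most $C_\delta N^{|S|}$.

Let $\mathbf e$ be the tuple of coordinate vectors at $a_1,\dots,a_d$. Suppose that each block of a
unit tuple $U$ is within $N^{-1/2}$ of $\pm\mathbf e^{(j)}$. A multilinear expansion and the
subtensor bounds give
\[
\Bigl\|T(U^{(-i)})-Z_e\Bigl(\prod_{j\ne i}u_{a_j}\Bigr)\mathbf e^{(i)}\Bigr\|\le C_\delta' .
\]
Here $|Z_e|\ge KN^{(d-2)/2}\ge K\sqrt N$. For large $K$, this set of tuples is therefore invariant
under $\cA$, and $\|T(U^{(-i)})\|\ge|Z_e|/2$ on it. Define $P_0=\mathbf e$ and
$P_{t+1}^{(i)}=\kappa_{t,i}T(P_t^{(-i)})$. It follows that
\begin{equation}\label{eq:lead}
\|P_t^{(i)}\|\ge\bigl(cKN^{(d-2)/2}\bigr)^{(D^t-1)/(d-2)} .
\end{equation}

\emph{Step 3: a polynomial along a line.} Given $W$ and $e$, write $V_0=V_0'+\zeta\mathbf e$, where
$\zeta\sim N(0,(1-\gamma^2)/N)$ is independent of $V_0'$. This is Gaussian regression along
$\mathbf e$. For fixed $V_0'$, the vector $V_t$ is a polynomial in $\zeta$ of degree $D^t$. Its leading
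coefficient is $P_t$, since the memory term in \eqref{eq:run} has lower degree.

P\'olya's inequality states that a real monic polynomial $p$ of degree $n$ satisfies
$\operatorname{Leb}\{\zeta\in\R:|p(\zeta)|\le y^n\}\le4y$; see \cite[Chapter~5]{Ra}. Apply it to the
component of $V_{t_N}$ along $P_{t_N}$. By \eqref{eq:lead} and $D^{t_N}\ge\log N$, the values of
$\zeta$ satisfying \eqref{eq:growth} have measure at most
\[
4\Lambda\bigl(cKN^{(d-2)/2}\bigr)^{-(1-D^{-t_N})/(d-2)}\le C\Lambda K^{-1/(2d-4)}N^{-1/2}.
\]
The density of $\zeta$ is at most $C\sqrt N$. For large $K$, the event \eqref{eq:growth} thus has
conditional probability at most $\delta/2$. Combining the three steps proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Main theorem)}\label{app:main}

(i)$\Rightarrow$(ii). Given $\eps>0$, Theorem~\ref{thm:conv} provides $\ell$ such that w.h.p.\ each of
the two runs stays within $\eps$ of its own $\ell$th iterate after time $\ell$.
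Proposition~\ref{prop:finite} couples the first $\ell$ iterates, whose block norms are bounded below.
The infimum over couplings of $\EE(1\wedge\sup_t\|U_t-U_t^G\|)$ is then at most $2\eps+o(1)$. As
$\eps$ is arbitrary, it tends to zero.

(ii)$\Rightarrow$(iii). The Gaussian run satisfies (iii), by admissibility up to a fixed time and by
Theorem~\ref{thm:conv} afterwards. The coupling transfers this.

(iii)$\Rightarrow$(i). If \eqref{T} fails, there are $y_j\to\infty$ with
$y_j^{\alpha_d}\PP(|\xi|>y_j)\ge c$. Given $K$, let $N_j$ be the largest $N$ with
$KN^{(d-1)/2}\le y_j$. Then $N_j^d\,\PP(|\xi|>KN_j^{(d-1)/2})\ge cK^{-\alpha_d}/2$ for large $j$. So
$\PP(\max_e|W_e|>KN^{(d-1)/2})$ is bounded below along $N_j$. Theorem~\ref{thm:loss} with
$\delta=1/2$ contradicts (iii).

If $y^{\alpha_d}\PP(|\xi|>y)\to\infty$, that probability tends to one for every $K$. Letting
$\delta\to0$ in Theorem~\ref{thm:loss} gives the last assertion. \qed

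\section{Proof for Section~\ref{sec:scale}: heavier tails}\label{app:B}

For Theorem~\ref{thm:heavy}(a), replace $T$ by $T/\beta$, which leaves $U_t$ unchanged. The noise
$\xi/\beta$ satisfies \eqref{eq:tail} with the present $\alpha$ and
$\eps_N=C(\beta_N^*/\beta)^\alpha$. In Appendix~\ref{app:box}, take $A=0$ and $R=W'-\mu\one$. Then
$\sigma\le2/\beta\le N^{-c}$. Decrease $\eta$ until $B^{d-2}\sigma\log^2N\to0$. Parts (a)--(c) of
Proposition~\ref{prop:box} and Lemma~\ref{lem:inside} now hold with the same proofs, and
$\bar T=x^{(1)}\otimes\cdots\otimes x^{(d)}$.

It follows that $V_1=\gamma^{d-1}X+o_\PP(1)$. So $U_1\in\cQ$ is w.h.p.\ $\eps$-accurate for every
$\eps$, with $(\lambda,m_i,\lsp)$ replaced by $(1,1,0)$. Appendix~\ref{app:conv}, from its second
paragraph on, applies with $\ell=1$ and $\rho'=1/2$. It gives geometric convergence to a strict local
maximum, inside an arbitrarily small $\cN$ that contains $X$. By contraction,
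$\|U_\star-X\|\le2\|\cA(X)-X\|$. This is $O_\PP(1/\beta)$, because $\EE\|\nabla Z(X)\|^2=1$ for the
original noise.

For (b), replace $T$ by $T/\max(\beta,1)$. Appendices~\ref{app:quant} and~\ref{app:loss} use only
upper bounds on the signal, the noise variance and $\|W\|_F$, so Theorem~\ref{thm:loss} still applies.
The lower tail bound gives $\max_e|W_e|/(\max(\beta,1)N^{(d-1)/2})\to\infty$ in probability. \qed

\section{Proofs for Section~\ref{sec:warm}: warm starts}\label{app:C}

\subsection{The Gaussian landscape near the branch}

In this subsection and the next, $W$ is Gaussian and $\beta>\bsp$. Then $\|Z\|_\op\le C$ w.h.p., so
all derivatives of $T$ are bounded near the product of spheres. Write
$m(U)=(\ip{u^{(i)}}{x^{(i)}})_i$ and $m=(m_i)_i$. Call a unit tuple \emph{$\delta$-near the branch} if
$\|m(U)-m\|_\infty\le\delta$ and $|T(U)-\lambda|\le\delta$.

\begin{lemma}\label{lem:gauss}
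For every $\eps>0$ there is $\delta>0$ such that w.h.p.\ every tuple $\delta$-near the branch is
within distance $\eps$ of an $\eps$-accurate fixed point of $\cA$.
\end{lemma}
\begin{proof}
Cauchy--Schwarz and \eqref{eq:id} give, with $r_i,g_i$ evaluated at any $s>0$,
\begin{equation}\label{eq:cs}
\sum_{i\ne j}\sqrt{g_ig_j}\,|y_iy_j|\le\sum_ir_iy_i^2-\lambda'(s)\sum_i(r_i+g_i)y_i^2
\qquad(y\in\R^d).
\end{equation}

\emph{Step 1: the energy profile.} We have $1-\prod_i\rho_i\le\sum_i(1-\rho_i)$ on $[-1,1]^d$. So the
increments of $Z(U)$ are dominated by those of $N^{-1/2}\sum_i\ip{h_i}{u^{(i)}}$, where the $h_i$ are
independent standard Gaussian vectors. The Sudakov--Fernique inequality, which allows a common drift,
and Gaussian concentration give, uniformly in $U$,
\begin{equation}\label{eq:profile}
T(U)\le\phi(m(U))+o_\PP(1),\qquad \phi(\mu)=\beta\prod_i\mu_i+\sum_i\sqrt{c_i(1-\mu_i^2)} .
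\end{equation}
By \eqref{eq:id}, $\phi(m)=\lambda$ and $\nabla\phi(m)=0$. The Hessian of $\phi$ at $m$, in the
direction $(y_i\sqrt{1-m_i^2})_i$, equals $\sum_{i\ne j}\sqrt{g_ig_j}y_iy_j-\sum_ir_iy_i^2$. It is
negative definite by \eqref{eq:cs}, because $\lambda'(s_+)>0$.

\emph{Step 2: the Hessian at a deterministic point.} Fix $U$ with $m(U)=m$. On the tangent space,
$\Phi_Z(U)$ has independent $N(0,1/N)$ entries in the blocks above the diagonal. For a unit tangent
vector $w$, put $p_i=\|w^{(i)}\|^2$, and let $y_i$ be the component of $w^{(i)}$ in the direction of
$\Pi_ix^{(i)}$. The signal contributes $\sum_{i\ne j}\sqrt{g_ig_j}y_iy_j$ to $\ip w{\Phi_T(U)w}$.
Since $g_i\le g_i(s_0)$, inequality \eqref{eq:cs} at $s_0$ bounds its modulus by
$\sum_ir_i(s_0)y_i^2$.

For fixed $(p_i)$, the inequality $1-\rho_i\rho_j\le(1-\rho_i)+(1-\rho_j)$ shows that the increments
of $\pm\ip w{\Phi_Z(U)w}$ are dominated by those of
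$2N^{-1/2}\sum_i\sqrt{1-p_i}\,\ip{h_i}{w^{(i)}}$. Up to a uniform error of vanishing mean, this
process is at most
\begin{align*}
2\sum_i\sqrt{c_i(1-p_i)(p_i-y_i^2)}
&\le\sum_i\bigl[g_i(s_0)(1-p_i)+r_i(s_0)(p_i-y_i^2)\bigr]\\
&=\lsp-\sum_ir_i(s_0)y_i^2 .
\end{align*}
Sudakov--Fernique, concentration, and a finite net of values of $(p_i)$ give
$\|\Phi_T(U)\|\le\lsp+o_\PP(1)$.

We use the limiting spectrum of this Gaussian block matrix \cite{SGC}. The empirical spectral measure
of $\Phi_Z(U)$ converges to a law $\nu$. For large $z$, its transform
$G(z)=\int(z-y)^{-1}d\nu(y)$ equals $\sum_iG_i$, where $G_i=c_i/(z-\sum_{j\ne i}G_j)$ and
$G_i\sim c_i/z$. The signal part has bounded rank, so $\Phi_T(U)$ has the same limit. Hence $\nu$ is
supported in $[-\lsp,\lsp]$.

At $z=\lambda(s)$ the system is solved by $G_i=g_i(s)$. Analytic continuation gives
$G(\lambda(s))=\lambda(s)-s$ for all $s>s_0$. So $G'$ diverges at $\lsp$, which therefore belongs to
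the support of $\nu$. Thus $\|\Phi_T(U)\|\to\lsp$. By Gaussian concentration and continuity of the
signal part, for each deterministic $U$ with $\|m(U)-m\|_\infty\le c\eps$,
\begin{equation}\label{eq:ld}
\PP\bigl(\bigl|\|\Phi_T(U)\|-\lsp\bigr|>\eps\bigr)\le e^{-c\eps^2N}
\end{equation}
for large $N$. Moreover,
\begin{equation}\label{eq:logdet}
\Omega:=\int\log(\lambda-y)\,d\nu(y)=\sum_ic_i\log r_i+\sum_{i<j}g_ig_j .
\end{equation}
Indeed, as functions of $s$, both sides have derivative $\lambda'(s)\sum_ig_i(s)$, and both equal
$\log s+o(1)$ at infinity.

\emph{Step 3: critical points near the branch.} We count critical points that are $\delta_1$-near the
branch and have $|\|\Phi_T(U)\|-\lsp|>\eps$. At a fixed $U$, the value, the Riemannian gradient and
$\Phi_T(U)$ are independent. By the Kac--Rice formula \cite[Chapter~6]{AW}, the expected count is an
integral over $U$. The integrand is the gradient density at zero, times the expectation of
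$|\det(T(U)I-\Phi_T(U))|$ on the stated event.

Up to factors $e^{N(O(\delta_1)+o(1))}$, the volume of the band, the gradient density, and the
probability of the condition on $T(U)$ are respectively at most
\[
\prod_i\Bigl(\frac{2\pi e(1-m_i^2)}{n_i}\Bigr)^{n_i/2},\qquad
\prod_i\Bigl(\frac N{2\pi}\Bigr)^{n_i/2}e^{-Ns_+g_i/2},\qquad
e^{-N(\sum_ig_i)^2/2}.
\]
For the second, note that the mean gradient in mode $i$ has squared norm
$(s_+/m_i)^2(1-m_i^2)=s_+g_i$. By \eqref{eq:id} and \eqref{eq:logdet}, the product of the three is
$e^{-N\Omega+o(N)}$.

Let $F(y)=\log\max(|\lambda-y|,\lambda-\lsp)$. The determinant is at most
$\exp(\operatorname{tr}F(\Phi_T(U))+C\delta_1N)$ in modulus. This trace is an $O(1)$-Lipschitz function
of the standard Gaussian entries, with mean $N\Omega+o(N)$. Its exponential thus has $L^2$ norm
$e^{N\Omega+o(N)}$. Cauchy--Schwarz and \eqref{eq:ld} bound the expected count by
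$\exp(N(C\delta_1-c\eps^2+o(1)))$. So for small $\delta_1$, w.h.p.\ every critical point
$\delta_1$-near the branch is $\eps$-accurate.

\emph{Step 4: approximate maximizers.} We may assume that $\eps$ is small. Take
$\delta\ll\delta_1^2$, and let $U$ be $\delta$-near the branch. Let $\mathcal C$ be the connected
component of $\{T\ge\lambda-2\delta\}$ that contains $U$. By Step 1, $\mathcal C$ does not meet
$\{\|m(\cdot)-m\|_\infty=\delta_1\}$, and $T\le\lambda+\delta$ on $\mathcal C$. A maximizer $U_\star$
of $T$ on $\mathcal C$ is therefore a critical point $\delta_1$-near the branch. It is a fixed point
of $\cA$, and it is $\eps$-accurate by Step 3.

Its Hessian is at most $-(\lambda-\lsp)/2$. Since third derivatives are bounded,
$T\le T(U_\star)-c\eps^2<\lambda-2\delta$ at distance $\eps$ from $U_\star$. Hence $\mathcal C$ lies
within distance $\eps$ of $U_\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm} (Two families of admissible runs)}\label{app:warm}

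We use state evolution for Gaussian multi-species tensors \cite{HS1}, which extends \cite{EMS}. We
need only linear updates and the covariance $\prod_i\ip{u^{(i)}}{u'^{(i)}}$, where it reads as
follows. Starting from $V_0$, let
\[
z_{t+1}^{(i)}=Z(V_t^{(-i)})-\omega_{t,i}v_{t-1}^{(i)},\qquad
v_{t+1}^{(i)}=m_{t+1,i}x^{(i)}+z_{t+1}^{(i)}/r_{t+1,i},
\]
where $\omega_{t,i}$ is the limit of
$\sum_{j\ne i}(c_j/r_{t,j})\prod_{l\ne i,j}\ip{v_t^{(l)}}{v_{t-1}^{(l)}}$. Then, for fixed $t,t'$ and
in probability,
\[
\ip{z_{t+1}^{(i)}}{x^{(i)}}\to0,\qquad \ip{z_{t+1}^{(i)}}{v_0^{(i)}}\to0,\qquad
\ip{z_{t+1}^{(i)}}{z_{t'+1}^{(i)}}-c_i\prod_{j\ne i}\ip{v_t^{(j)}}{v_{t'}^{(j)}}\to0 .
\]

(a) First keep the correction at all times. Because $\|Z\|_\op\le C$, induction shows that the run
differs from the recursion above by $o_\PP(1)$ at each fixed time. Hence
\[
\|v_t^{(i)}\|\to1,\qquad \ip{v_t^{(i)}}{x^{(i)}}\to m_{t,i},\qquad
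\ip{v_t^{(i)}}{v_{t-1}^{(i)}}\to q_{t,i}\in[0,1].
\]

The map \eqref{eq:se1} is monotone. Its positive fixed points are exactly $m(s_-)$ and $m(s_+)$, as
one sees by setting $s$ equal to $\beta$ times the product of the coordinates. Choose
$s\in(s_-,s_+)$ with $\max_im_i(s)\le\gamma$. Since $\mathsf b(s)<\beta$, the orbit from $m(s)$
increases to $m(s_+)$. The orbit from $(1,\dots,1)$ decreases to the same point. So
$m_{t,i}\to m_i$ and $r_{t,i}\to r_i$.

Put $e_i=\limsup_t(1-q_{t,i})$. By \eqref{eq:se2} and \eqref{eq:id},
$e_i\le(g_i/r_i)\sum_{j\ne i}e_j$, that is, $e_i\le\frac{g_i}{r_i+g_i}\sum_je_j$. Summing over $i$
and using $\lambda'(s_+)>0$ gives $e_i=0$. The limit in $N$ of $T(U_t)$ is
$r_{t+1,i}q_{t+1,i}+\omega_{t,i}q_{t,i}$. As $t\to\infty$, it tends to
$r_i+\sum_{j\ne i}g_j=\lambda$.

By Lemma~\ref{lem:gauss}, there are $\eps_t\to0$ with the following property. For each large fixed
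$t$, w.h.p.\ $\|U_{t+1}-U_t\|\le\eps_t$, and $U_t$ is within $\eps_t$ of an $\eps_t$-accurate fixed
point $U_\star^t$. The derivatives of $T$ are bounded, so $\cA$ is a contraction on a ball of fixed
radius about $U_\star^t$. Consequently $U_\star^{t+1}=U_\star^t$ w.h.p.\ for each $t$ beyond some
$k_0$. For $k\ge k_0$, the point $U_\star^k$ is thus w.h.p.\ $\eps$-accurate for every fixed $\eps$.

The corrected run of length $k$ converges geometrically to $U_\star^k$. Its correlations and
denominators stay bounded below along the way, so it is admissible.

(b) Fix a small ball about $X$. On it, $\cA$ is within $C/\beta$ of the constant map $X$ in $C^1$.
For large $\beta$ it is therefore a contraction of the ball into itself. Since $m_i\to1$ as
$\beta\to\infty$, its fixed point is the one constructed in (a) from a start with sufficiently large
correlation. Finally, $v_1^{(i)}=\beta\gamma^{d-1}x^{(i)}+O(1)$ w.h.p. So $U_1$ lies in the ball when
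$\beta\gamma^{d-1}\ge C_0$, and the plain run is admissible. \qed

\subsection{Proof of Corollary~\ref{cor:same}}\label{app:same}

By Proposition~\ref{prop:box}(c), w.h.p.\ $\cQ$ contains $X$ and every $V$ with
$\|V\|_\infty\le\max(K,1)/\sqrt N$. Parts (a) and (b) then give the first and third bounds. For any
unit tuple $U$ we have $N^{-1/2}U\in\cQ$, so $\|H\|_\op=o_\PP(N^{(d-2)/2})$. This gives the second
bound. \qed

\end{document}
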